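# On the Mismatched Reliability Function of the DMC at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete memoryless channels within $O(\varepsilon)$ of a noiseless channel. The decoder uses a fixed additive metric that makes no errors on constant composition codes when $\varepsilon=0$. At rates $\log|\mathcal X|-r\varepsilon\log\frac1\varepsilon$, we derive an explicit lower bound on the first-order term of the reliability function, for every finite input alphabet. We also derive an upper bound when errors point to nearest neighbors, as they always do for binary inputs and for equidistant metrics.

The two bounds coincide for all $r$ when the neighbor pairs have proportional error profiles. They coincide for all $r$ above an explicit threshold when every nonzero profile contains an error of positive gain. For larger gaps to $\log|\mathcal X|$, up to $\varepsilon^{1-o(1)}$, we determine the first-order term under nearest-neighbor errors whenever some error has nonnegative gain.

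In these cases Somekh-Baruch's genie-aided converse is asymptotically exact, while the Csiszár–Körner exponent can vanish to first order. The proof rests on a family of high-rate codes that asymptotically meet the Hamming bound, except that each codeword may have close neighbors on a small set of coordinates.

## I. Introduction

When a discrete memoryless channel (DMC) is decoded by maximum likelihood (ML), the random coding and sphere-packing exponents agree at high rates, so the reliability function is known there. No comparable statement is available for a mismatched decoder, and even the mismatch capacity is unknown in general [5], [7].

Somekh-Baruch [1], [2] obtained single-letter upper bounds on the mismatched reliability function by letting an auxiliary receiver act as a genie. The standard lower bound is that of Csiszár and Körner [3]. For a wide class of metrics the bounds meet at rate zero [4]. At positive rates they can be far apart, and it has not been clear which of them is closer to the truth.

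This paper answers that question at high rates for large classes of low-noise channels, with input alphabets of any size: the genie-aided bound is exact to first order. The classes are specified in Theorems 1 and 2.

As an illustration, suppose that rare impulses replace the transmitted letter by a wrong one with probability $\varepsilon$. Suppose also that the decoder trusts an impulse $\theta\ge1$ times as much as an ordinary output. We show that the reliability function at rate $\log|\mathcal X|-r\varepsilon\log\frac1\varepsilon$ is

$$\varepsilon\,\psi\Big(\frac{2r}{1+\theta}\Big)+o(\varepsilon),\qquad \psi(z)\triangleq\begin{cases}z\log z-z+1,&z\ge1,\\0,&z\le 1.\end{cases}\tag{1}$$

The Csiszár–Körner exponent is at most $\varepsilon\psi(r/\theta)+o(\varepsilon)$.

For large $\theta$ the two arguments of $\psi$ differ by a factor close to two. This is the factor that separates the Gilbert–Varshamov bound from the Hamming bound at high rates, so attaining the converse might seem to require codes that meet the Hamming bound. We show that a weaker property suffices, and that it can be attained. A codeword may have close neighbors, provided that they all differ from it inside one small set of coordinates. The noise is too unlikely to concentrate on that set for the exponent to be affected.

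Section II sets up the problem, and Section III recalls the relevant bounds. Section IV states the results, and Section V proves the main theorem. Section VI lists what remains open. The remaining proofs are in the appendix.

## II. A Formal Statement of the Problem

Let $\mathcal X,\mathcal Y$ be finite alphabets with $M\triangleq|\mathcal X|\ge2$, and let $q:\mathcal X\times\mathcal Y\to\mathbb R$ be a metric. The decoder selects a codeword maximizing $q(\mathbf x,\mathbf y)=\sum_iq(x_i,y_i)$ and breaks ties uniformly. Its average error probability for a codebook $\mathcal C_n$ on a DMC $W$ is $P_e(W,\mathcal C_n,q)$.

The reliability function $E^q(R,W)$ is the supremum of $\liminf_n-\frac1n\log P_e(W,\mathcal C_n,q)$ over sequences of codebooks of rate at least $R$. The mismatch capacity $C_q(W)$ is the supremum of the rates at which $P_e$ can be made to vanish.

Logarithms are natural, $|t|_+=\max\{t,0\}$, $[n]=\{1,\dots,n\}$, and $d_H$ is the Hamming distance. We write

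$$R(r,\varepsilon)\triangleq\log M-r\varepsilon\log\tfrac1\varepsilon .$$

The block length always tends to infinity before $\varepsilon$ tends to zero.

Consider channels

$$W_\varepsilon(y|a)=W_0(y|a)+\varepsilon A(y|a)+O(\varepsilon^2),$$

where the supports $\mathcal Y_a$ of $W_0(\cdot|a)$, $a\in\mathcal X$, are pairwise disjoint. A pair $(a,y)$ is *rare* if $y\notin\mathcal Y_a$. Its *intensity* is $p(a,y)\triangleq A(y|a)/M\ge 0$. For $a\neq b$, give the arc $a\to b$ the *cost*

$$c(a,b)\triangleq\min_{y\in\mathcal Y_a}\,[q(a,y)-q(b,y)].$$

**Definition 1.** We call $(W_\varepsilon,q)$ a *low-noise family* if every directed cycle on $\mathcal X$ has positive total cost. We then scale $q$ so that the cheapest cycle has cost $1$.

The condition says that, when no rare pair occurs, the transmitted word beats every other word of the same composition. Scaling does not affect the decoder.

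Let $c^*(b,a)$ be the least cost of a directed path from $b$ to $a$. The *gain* of a pair $(a,y)$ is

$$g(a,y)\triangleq\max_{b\ne a}\,[q(b,y)-q(a,y)-c^*(b,a)].\tag{2}$$

It is what a competing word earns by changing this letter, after paying to restore the composition. Pairs that are not rare have $g(a,y)\le-1$.

An input $a$ is *vulnerable* if some rare pair $(a,y)$ has $p(a,y)>0$ and $g(a,y)\ge0$. An *error* is a rare pair $(a,y)$ with $a$ vulnerable, $p(a,y)>0$ and $g(a,y)>-1$. We collect the gains of the errors in the finite measure

$$\mu\triangleq\sum_{\text{errors }(a,y)}p(a,y)\,\delta_{g(a,y)}.$$

**Definition 2.** Letters $a,b$ are *neighbors* if $c(a,b)+c(b,a)=1$. An error $(a,y)$ *points to* $b$ if $b$ is a neighbor of $a$ that attains the maximum in (2). The family has *nearest-neighbor errors* if every error points to at least one letter.

In that case, split $p(a,y)$ equally among the letters $b$ to which $(a,y)$ points, and denote the shares by $p_{ab}(y)$. The *profile* of the ordered pair $(a,b)$ is

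$$\mu_{ab}\triangleq\sum_yp_{ab}(y)\,\delta_{g(a,y)},\qquad\text{so that}\qquad \mu=\sum_{a,b}\mu_{ab}.$$

Neighbors satisfy $c^*(b,a)=c(b,a)$, since no cycle costs less than $1$.

If $M=2$, or if the metric is *equidistant* ($c\equiv\frac12$), any two letters are neighbors. The errors are then nearest-neighbor errors, whatever the intensities and the remaining values of $q$.

## III. Previous Bounds and Related Results

The lower bound of Csiszár and Körner [3] is at least as large as the random coding and expurgated exponents. It is given by

$$E^q_{\rm CK}(R,W)=\max_P\ \min_{\substack{V_X=V_{\tilde X}=P,\ I(X;\tilde X)\le R\\ \mathbb Eq(\tilde X,Y)\ge\mathbb Eq(X,Y)}}D(V_{Y|X}\|W|P)+|I(\tilde X;X,Y)-R|_+.\tag{3}$$

An upper bound that accounts for the metric was derived in [10]. The genie-aided upper bound of [2] is

$$E^q_{sp}(R,W)=\max_P\ \min_{P_{YZ|X}\in\mathcal W_q(P):\ I(X;Z)\le R}D(P_{Y|X}\|W|P).\tag{4}$$

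It holds for any finite alphabet of $Z$, and we take $|\mathcal Z|\ge M^2$. We need only one property of the set $\mathcal W_q(P)$. It contains every two-output channel for which $\mathbb Eq(\tilde X,Y)\ge\mathbb Eq(X,Y)$ whenever $\tilde X-(X,Z)-Y$ is a Markov chain and $(X,\tilde X,Z)$ has the same law as $(\tilde X,X,Z)$.

The bound of [1] holds for the balanced channel–metric pairs of [4] and is exact at rate zero. When optimized over the genie, it never exceeds (4) [1, Proposition 2].

Multiuser codebooks, and superposition codes in particular, are known to improve on independent codewords under mismatch [6], [8], [9], [11]. Our codes are layered in the same sense, and we owe that idea to these works.

Clouds with a prescribed mutual distance appear in unequal error protection [12]. For a fixed distance $2t$, algebraic constant weight codes attain a redundancy of about $t\log n$ [13], whereas here $t$ grows linearly with $n$. A different low-noise limit, for zero-undetected-error decoding, was determined in [14].

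## IV. Main Results

### A. The Main Theorem

For a finitely supported measure $\nu$ on $(-1,\infty)$ and for $\gamma\ge0$, let

$$\Lambda_\nu(\gamma)\triangleq\min_{s\ge\gamma}\int\big(e^{|\gamma+sg|_+}-1\big)\,d\nu(g).\tag{5}$$

The integral is jointly convex in $(\gamma,s)$, so $\Lambda_\nu$ is convex. Define

$$\underline e(r)\triangleq\sup_{\gamma\ge0}\big[\gamma r-\Lambda_\mu(\gamma)\big],\qquad \overline e(r)\triangleq\sup_{\gamma\ge0}\Big[\gamma r-\sum_{a,b}\Lambda_{\mu_{ab}}(\gamma)\Big].$$

These differ only in whether $s$ is common to all profiles or is chosen separately for each. The value $+\infty$ is allowed.

**Theorem 1.** *Let $(W_\varepsilon,q)$ be a low-noise family and let $r>0$. Then*

$$\liminf_{\varepsilon\to0}\frac{E^q(R(r,\varepsilon),W_\varepsilon)}{\varepsilon}\ge\underline e(r).\tag{6}$$

*If the family has nearest-neighbor errors, then also*

$$\limsup_{\varepsilon\to0}\frac{E^q(R(r,\varepsilon),W_\varepsilon)}{\varepsilon}\le\overline e(r),\tag{7}$$

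*and $\underline e(r)=\overline e(r)$ in each of the following cases.*

*(a) The nonzero profiles are proportional to one another, and $r$ is arbitrary.*

*(b) Some $\gamma_0\ge0$ satisfies $\int ge^{\gamma_0g}\,d\mu_{ab}(g)\ge0$ for all $(a,b)$, and either $\gamma_0=0$ or*

$$r\ge r_0\triangleq\int(1+g)e^{\gamma_0(1+g)}\,d\mu(g).$$

*In case (b) the limit equals $\sup_{\gamma\ge0}\big[\gamma r-\int(e^{\gamma(1+g)}-1)\,d\mu(g)\big]$.*

Case (a) applies, for example, when the symmetries of $(W_\varepsilon,q)$ act transitively on the ordered pairs of neighbors. Case (b) requires no symmetry. A suitable $\gamma_0$ exists whenever every nonzero profile contains an error of positive gain.

For binary inputs, case (a) applies if at most one input is vulnerable. If both are, case (b) applies for large $r$, except possibly when the largest gain of an error at some input is exactly zero.

**Proof outline.** We first pack Hamming spheres of small linear radius, keeping them of order $\varepsilon n$ apart. This costs only $O(\varepsilon)$ in rate. Inside a sphere, call the coordinates at which a word differs from the center its *marks*. All words on the sphere have equally many marks, so a competitor that adds a mark must also remove one.

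We then pack small sets that cover the marks. Separating two such clusters by $t$ marks costs about $t\log(n/t)$ nats, but yields Hamming distance $2t$. Competitors in the same cluster can exploit only the few rare outputs that fall in the cover, and a light expurgation removes them.

The upper bound uses the genie technique of [1], [2], with a genie designed so that every remaining competitor differs from the transmitted word by swaps of neighbors.

### B. Lower Rates and the Mismatch Capacity

Further from capacity, no condition relating the profiles is needed.

**Theorem 2.** *Consider a low-noise family with nearest-neighbor errors and at least one vulnerable input. Let $g_{\max}\ge0$ be the largest gain of an error. If $\rho=\rho(\varepsilon)$ satisfies $\rho/\varepsilon\to\infty$ and $\log(\rho/\varepsilon)=o(\log\frac1\varepsilon)$, then*

$$E^q\big(\log M-\rho\log\tfrac1\rho,\ W_\varepsilon\big)=(1+o(1))\,\frac{\rho\log(\rho/\varepsilon)}{1+g_{\max}}.$$

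The same arguments bound the capacity. Let $h(\nu)\triangleq\min_{\lambda\ge1}\int|1+\lambda g|_+\,d\nu(g)$.

**Corollary 1.** *For a low-noise family with nearest-neighbor errors,*

$$\sum_{a,b}h(\mu_{ab})-o(1)\ \le\ \frac{\log M-C_q(W_\varepsilon)}{\varepsilon\log\frac1\varepsilon}\ \le\ \sum_ah\Big(\sum_b\mu_{ab}\Big)+o(1).$$

*The two sums agree if, for each $a$, the nonzero profiles $\mu_{ab}$ are proportional or all satisfy $\int g\,d\mu_{ab}\ge0$.*

Theorem 2 and Corollary 1 are proved in Appendices A and B.

### C. A Comparison to Previous Results and an Example

The genie used to prove (7) and Theorem 2 belongs to $\mathcal W_q(P)$, so the same upper estimates hold for $E^q_{sp}$ (see the remark in Section V-C). Thus (4) is asymptotically exact in cases (a) and (b) and in Theorem 2. For balanced pairs, so is the bound of [1].

We now make the example of the introduction precise. Let $\mathcal Y=\mathcal X\times\{0,1\}$, where the second coordinate flags an impulse. For $\theta>0$, set

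$$W_\varepsilon((a,0)|a)=1-\tfrac{M\varepsilon}{M-1},\qquad W_\varepsilon((b,1)|a)=\tfrac{\varepsilon}{M-1}\quad\text{for all }b,$$

$$q(a,(b,0))=\tfrac12\mathbb 1_{\{a=b\}},\qquad q(a,(b,1))=\tfrac\theta2\mathbb 1_{\{a=b\}}.$$

This is an erasure channel whose decoder mistakes erasures for observations. The metric is equidistant. Wrong impulses have total intensity $1$ and gain $(\theta-1)/2$. Correct impulses have gain $-(\theta+1)/2$.

If $\theta\ge1$, then $\mu=\delta_{(\theta-1)/2}$, and Theorem 1 gives (1). If $\theta<1$, no input is vulnerable, and $E^q(R(r,\varepsilon),W_\varepsilon)/\varepsilon\to\infty$ for every $r>0$.

**Proposition 1.** *In this example, $\limsup_{\varepsilon\to0}E^q_{\rm CK}(R(r,\varepsilon),W_\varepsilon)/\varepsilon\le\psi(r/\theta)$.*

The proof is in Appendix C. The following values hold for every $M$.

| $\theta$ | $r$ | $\limsup E^q_{\rm CK}/\varepsilon$ | $\lim E^q/\varepsilon$ |
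|---|---|---|---|
| $3$ | $3$ | $0$ | $\psi(3/2)\approx0.108$ |
| $3$ | $6$ | at most $\psi(2)\approx0.386$ | $\psi(3)\approx1.296$ |
| $1/2$ | $1/4$ | $0$ | $\infty$ |

## V. Proof of Theorem 1

### A. Construction of the Codes

We use a standard random packing argument.

**Lemma 1.** *Let a finite group act transitively on $\Omega$, and let $\emptyset\ne\mathcal A\subseteq\mathcal A^+\subseteq\Omega$. There are group elements $\pi_1,\dots,\pi_J$ and sets $\mathcal A_j\subseteq\pi_j\mathcal A$ such that $\mathcal A_j\cap\pi_{j'}\mathcal A^+=\emptyset$ for $j\ne j'$, and*

$$\sum_j|\mathcal A_j|\ge\frac{|\Omega|\,|\mathcal A|}{4|\mathcal A^+|}.$$

*Proof.* Draw $J=\lceil|\Omega|/(2|\mathcal A^+|)\rceil$ elements independently and uniformly. Put $\mathcal A_j=\pi_j\mathcal A\setminus\bigcup_{j'\ne j}\pi_{j'}\mathcal A^+$. Each point of $\pi_j\mathcal A$ is removed with probability at most $(J-1)|\mathcal A^+|/|\Omega|\le\frac12$. Hence $\mathbb E\sum_j|\mathcal A_j|\ge J|\mathcal A|/2$. ∎

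The next lemma is the core of the paper. It refers to neither the channel nor the metric.

**Lemma 2.** *Let $\Gamma_1,\dots,\Gamma_m$ partition $\mathcal X$. Let $w,d,k,t_1,\dots,t_m\in[n]$ with $w\le n/2$. There is a code $\mathcal C\subseteq\mathcal X^n$ with*

$$\log|\mathcal C|\ge n\log M-d\log\frac{Mn}{w}-\sum_lt_l\log\frac{en}{t_l}-k\log\frac{eMn}{k}-O(\log n),\tag{8}$$

*in which each codeword $\mathbf x$ has a center $\mathbf u(\mathbf x)\in\mathcal X^n$ and a set $F(\mathbf x)\subseteq[n]$ of size at most $2w$, such that:*

1. *All pairs $(\mathbf u(\mathbf x),\mathbf x)$ have the same joint type, and $\mathbf x$ agrees with $\mathbf u(\mathbf x)$ outside $F(\mathbf x)$.*
2. *Distinct codewords are at distance greater than $k$.*
3. *Codewords $\mathbf x,\mathbf x'$ at distance at most $d$ have a common center $\mathbf u$. Moreover, for each $l$, the set*
$$I_l\triangleq\{i:\ x_i=u_i\in\Gamma_l,\ x_i'\ne u_i\}$$
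*is contained in $F(\mathbf x)$ or has more than $t_l$ elements.*

*Proof. Step 1: centers.* Apply Lemma 1 to $\mathcal X^n\cong\mathbb Z_M^n$ under translations. Let $\mathcal A$ be the sphere of radius $w$ about the origin, and let $\mathcal A^+$ be the ball of radius $w+d$.

The spheres of radii $i+1$ and $i$ have size ratio $(M-1)(n-i)/(i+1)$. This is at least $1$ for $i<w$ and at most $Mn/w$ for $i\ge w$. Therefore

$$|\mathcal A^+|\le(n+1)(Mn/w)^d\,|\mathcal A|.$$

Keep the words in the disjoint sets $\mathcal A_j$, and give each the center of its sphere. If $\mathbf x\in\mathcal A_j$ and a kept word $\mathbf x'$ is within distance $d$ of it, then $\mathbf x'\in\pi_j\mathcal A^+$, and so $\mathbf x'\in\mathcal A_j$.

Retain only the most frequent joint type of center and word, at the cost of a polynomial factor. The sets of marks

$$S_l(\mathbf x)\triangleq\{i:\ u_i\in\Gamma_l,\ x_i\ne u_i\}$$

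now have fixed sizes $w_l$, with $\sum_lw_l=w$.

*Step 2: covers.* For each $l$, apply Lemma 1 to the $w_l$-subsets of $[n]$ under permutations of $[n]$. Let $\mathcal A$ consist of those contained in $[2w_l]$. Let $\mathcal A^+$ consist of those with at most $t_l$ elements outside $[2w_l]$. Then

$$|\mathcal A^+|=\sum_{i\le t_l}\binom{2w_l}{w_l-i}\binom{n-2w_l}{i}\le|\mathcal A|\,(en/t_l)^{t_l}.$$

We obtain a family $\mathcal S_l$ containing at least a fraction $\frac14(en/t_l)^{-t_l}$ of all $w_l$-subsets. Each $S\in\mathcal S_l$ has a cover $F_l(S)\supseteq S$ of size $2w_l$, and

$$S'\in\mathcal S_l,\quad|S'\setminus F_l(S)|\le t_l\quad\Longrightarrow\quad S'\subseteq F_l(S).\tag{9}$$

Apply independent uniform permutations to the families $\mathcal S_l$, together with their covers. Keep a word $\mathbf x$ if $S_l(\mathbf x)\in\mathcal S_l$ for every $l$. By averaging, some choice of permutations keeps at least a fraction $\prod_l\frac14(en/t_l)^{-t_l}$ of the words.

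Set $F(\mathbf x)=\bigcup_lF_l(S_l(\mathbf x))$. This gives property 1. For property 3, note that $I_l=S_l(\mathbf x')\setminus S_l(\mathbf x)$ contains $S_l(\mathbf x')\setminus F_l(S_l(\mathbf x))$. If $|I_l|\le t_l$, then (9) gives $I_l\subseteq S_l(\mathbf x')\subseteq F(\mathbf x)$.

*Step 3: expurgation.* A ball of radius $k$ contains at most $(eMn/k)^k$ words. Greedy selection therefore enforces property 2 while losing at most this factor. Multiplying the losses of the three steps gives (8). ∎

**Remark.** Take $m=k=1$, $d=2t_1\approx\delta n$ and $w\approx n/\log\frac1\delta$. The redundancy per letter is at most $\frac\delta2\log\frac1\delta+O(\delta\log\log\frac1\delta)$, which matches the Hamming bound as $\delta\to0$. Codewords with a common center satisfy $d_H(\mathbf x,\mathbf x')\ge2|I_1|$. Hence every codeword within distance $d$ of $\mathbf x$ differs from it only inside $F(\mathbf x)$, a vanishing fraction of the coordinates.

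### B. The Lower Bound

Fix $B\ge1$ such that $q(b,y)-q(a,y)+c(a,b)\le B$ for all $a\ne b$ and all $y$. Fix also $\lambda_1,\dots,\lambda_m\ge1$.

Let a codeword $\mathbf x$ of the code in Lemma 2 be sent, and let $\mathbf y$ be received. Call position $i$ *rare* if $(x_i,y_i)$ is rare. Let $N$ be the number of rare positions, and let $N_F$ be the number of those in $F(\mathbf x)$. Define

$$T_l\triangleq\sum_{i:\,x_i\in\Gamma_l}|1+\lambda_lg(x_i,y_i)|_+.$$

Only rare positions contribute to $T_l$.

**Lemma 3.** *Suppose that $MBN\le d$, that $MBN_F\le k$, and that $T_l+\lambda_lBN_F\le t_l$ for every $l$. Then $q(\mathbf x',\mathbf y)<q(\mathbf x,\mathbf y)$ for every other codeword $\mathbf x'$.*

*Proof.* Let $\Delta=q(\mathbf x',\mathbf y)-q(\mathbf x,\mathbf y)$. Associate the arc $x_i\to x_i'$ with each position at which the two words differ. Such a position contributes at most $-c(x_i,x_i')$ to $\Delta$, plus $B$ if it is rare.

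The two words have the same composition, so the arcs decompose into simple cycles. Each cycle has at most $M$ arcs and cost at least $1$. Thus

$$\Delta\le-\frac{d_H(\mathbf x,\mathbf x')}{M}+B\cdot\#\{\text{rare }i:\ x_i\ne x_i'\}.$$

This is negative if $d_H(\mathbf x,\mathbf x')>d$. By property 2, it is also negative if the words differ only inside $F(\mathbf x)$.

In the remaining case the words have a common center $\mathbf u$, and they differ somewhere outside $F(\mathbf x)$. By property 1, they have the same composition on each set $\{i:u_i=a\}$. We can therefore decompose the arcs of each such set into simple cycles separately. In the set belonging to $a$, an arc that leaves a letter other than $a$ sits at a position in $F(\mathbf x)$.

Let $\Delta_l$ be the contribution to $\Delta$ of the positions with $u_i\in\Gamma_l$. Let $N_l$ count the rare positions among them that lie in $F(\mathbf x)$, so that $\sum_lN_l=N_F$.

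If $I_l\subseteq F(\mathbf x)$, every arc contributing to $\Delta_l$ sits in $F(\mathbf x)$. Since cycles have positive cost, $\Delta_l\le BN_l$.

Otherwise, $|I_l|>t_l$ by property 3. Consider a cycle in the set belonging to $a\in\Gamma_l$.

- If it avoids $a$, it contributes at most $B$ times the number of its rare positions. All of these lie in $F(\mathbf x)$.
- If it visits $a$, exactly one of its arcs leaves $a$, at some position $i\in I_l$. The other arcs sit in $F(\mathbf x)$ and form a path from $x_i'$ to $a$. By (2), the cycle contributes at most $g(x_i,y_i)$, plus $B$ times the number of rare positions on that path.

Each $i\in I_l$ belongs to exactly one cycle. Hence

$$\Delta_l-BN_l\le\sum_{i\in I_l}g(x_i,y_i)\le\frac{T_l-|I_l|}{\lambda_l}<-BN_F.$$

This second alternative holds for at least one $l$, because the words differ outside $F(\mathbf x)$. Summing over $l$ gives $\Delta<0$. ∎

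**Proposition 2.** *Consider a low-noise family, a partition $\Gamma_1,\dots,\Gamma_m$ of $\mathcal X$, and numbers $r_l>0$ with sum $r$. Let $\nu_l=\sum p(a,y)\delta_{g(a,y)}$, where the sum is over rare pairs with $a\in\Gamma_l$ and $g(a,y)>-1$. Then*

$$\liminf_{\varepsilon\to0}\frac{E^q(R(r,\varepsilon),W_\varepsilon)}\varepsilon\ge\min_l\ \sup_{\gamma\ge0}\big[\gamma r_l-\Lambda_{\nu_l}(\gamma)\big].$$

*Proof.* Fix $\gamma_l>0$, $\lambda_l\ge1$, $0<\delta<\min_lr_l/3$, $K>0$ and $0<\eta<\frac12$. Apply Lemma 2 with

$$w=\lfloor\eta n\rfloor,\quad d=\lceil MBK\varepsilon n\rceil,\quad k=\lceil\delta\varepsilon n\rceil,\quad t_l=\lceil(r_l-2\delta)\varepsilon n\rceil.$$

By (8), the limiting rate is at least $R(r-\delta,\varepsilon)-O(\varepsilon)$. This exceeds $R(r,\varepsilon)$ for small $\varepsilon$. In particular, for large $n$ the composition $P$ of the code satisfies $H(P)\ge R(r,\varepsilon)$. Hence $P$ tends to the uniform distribution as $\varepsilon\to0$.

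Put $\kappa=\delta/(MB\max_l\lambda_l)$. By Lemma 3, a decoding error requires one of the events

$$N>K\varepsilon n,\qquad N_F>\kappa\varepsilon n,\qquad T_l>(r_l-3\delta)\varepsilon n\ \text{ for some }l.$$

For independent random variables $\xi_i$ and $\gamma>0$, the Chernoff bound gives

$$\Pr\Big[\sum_i\xi_i>\tau\Big]\le\exp\Big\{-\gamma\tau+\sum_i\mathbb E\big(e^{\gamma\xi_i}-1\big)\Big\}.\tag{10}$$

Each position is rare with probability at most $C\varepsilon$, for a constant $C$. Use (10) with $\gamma=1$, $\gamma=\log\frac1\eta$ and $\gamma=\gamma_l$, respectively, and recall that $|F(\mathbf x)|\le2\eta n$. The three events have probabilities at most $e^{-\varepsilon n\Theta}$, with $\Theta$ equal to

$$K-2C,\qquad\kappa\log\tfrac1\eta-2C,\qquad\gamma_l(r_l-3\delta)-\int\big(e^{\gamma_l|1+\lambda_lg|_+}-1\big)d\nu_l(g)-o(1).$$

The $o(1)$ term vanishes as $\varepsilon\to0$, uniformly over large $n$.

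Let $\varepsilon\to0$, then $K\to\infty$ and $\eta\to0$, and then $\delta\to0$. Optimizing over $\gamma_l$ and $\lambda_l$, with $s=\lambda_l\gamma_l$ in (5), completes the proof. ∎

To prove (6), let $\Gamma_1$ consist of the vulnerable inputs and $\Gamma_2$ of the others. Then $\nu_1=\mu$. All atoms of $\nu_2$ are negative, so taking $s$ large in (5) gives $\Lambda_{\nu_2}\equiv0$. Proposition 2 therefore yields the lower bound $\underline e(r_1)$ for every $0<r_1<r$. Now let $r_1\uparrow r$; the function $\underline e$ is lower semicontinuous, being a supremum of affine functions. If one of the two sets is empty, use $m=1$.

### C. The Upper Bound

Assume that the errors are nearest-neighbor errors. If there are no errors, then $\overline e(r)=\infty$ and there is nothing to prove. Otherwise, some error has nonnegative gain.

Index by $j=(a,b,y)$ the triples with $p_j\triangleq p_{ab}(y)>0$, and write $g_j=g(a,y)$. Let $\mathcal J_{ab}$ be the set of indices that begin with $(a,b)$. Let $\mathcal N$ be the set of pairs for which $\mathcal J_{ab}\neq\emptyset$. Nonnegative numbers $(v_j)$ and $(f_{ab})_{(a,b)\in\mathcal N}$ are *feasible at level* $\tau$ if

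$$\sum_{j\in\mathcal J_{ab}}v_jg_j\ge f_{ab}\ \text{ for all }(a,b)\in\mathcal N,\qquad\sum_jv_j+\sum_{a,b}f_{ab}\ge\tau.\tag{11}$$

**Lemma 4.** *For $\tau>0$, $\overline e(\tau)$ is the infimum of $\sum_jp_j\psi(v_j/p_j)$ subject to (11). In particular, $\overline e$ is finite and continuous on $(0,\infty)$.*

*Proof.* Attach multipliers $s_{ab}\ge0$ and $\gamma\ge0$ to (11). The Lagrangian is

$$\gamma r'+\sum_{a,b}\Big\{(s_{ab}-\gamma)f_{ab}+\sum_{j\in\mathcal J_{ab}}\big[p_j\psi(v_j/p_j)-(\gamma+s_{ab}g_j)v_j\big]\Big\},\qquad r'=\tau.$$

Its infimum over $v,f\ge0$ is $-\infty$ unless $s_{ab}\ge\gamma$ for all pairs. Since $\sup_{z\ge0}[\alpha z-\psi(z)]=e^{|\alpha|_+}-1$, the dual value is $\overline e(\tau)$.

The program is feasible because some $g_j\ge0$. Its constraints are affine, and its objective is finite, convex and nonnegative. Hence there is no duality gap [15, Section 28]. Finally, a finite convex function on $(0,\infty)$ is continuous. ∎

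**Lemma 5.** *Let $(v,f)$ be feasible at level $\tau>r>0$. For all sufficiently small $\rho>0$, the following holds. Suppose that a channel $\widetilde W$ satisfies*

$$\widetilde W\ge\tfrac12W_0,\qquad\widetilde W(y|a)\ge M\rho\sum_bv_{(a,b,y)}\ \text{ for every error }(a,y).\tag{12}$$

*Then $C_q(\widetilde W)\le R(r,\rho)$. Moreover, for every channel $W$ with $\widetilde W\ll W$,*

$$E^q(R(r,\rho),W)\le\max_{P:\,H(P)\ge R(\tau,\rho)}D(\widetilde W\|W|P).\tag{13}$$

*Proof. The genie.* Let $y_{ab}\in\mathcal Y_a$ attain $c(a,b)$, and let $\omega=\frac1{4M}\min_{a,\,y\in\mathcal Y_a}W_0(y|a)$. Extend $\widetilde W$ by a second output $Z\in\mathcal X\cup\mathcal N$. Given $X=a$, the pair $(Y,Z)$ equals

- $(y,(a,b))$ with probability $M\rho v_j$, for each $j=(a,b,y)$;
- $(y_{ab},(a,b))$ with probability $M\rho f_{ab}$, for each $(a,b)\in\mathcal N$;
- $(y_{ab},(b,a))$ with probability $\omega$, for each $(b,a)\in\mathcal N$.

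The remaining mass of $\widetilde W(y|a)$ is assigned to $(y,a)$. By (12), it is nonnegative for small $\rho$.

Thus $Z=a$ reveals the input. If $Z=(a,b)$, then either $X=b$ and $Y=y_{ba}$, or $X=a$.

Write $\tau_{ab}=f_{ab}+\sum_{j\in\mathcal J_{ab}}v_j$. Uniformly over input distributions with $H(P)\ge R(\tau,\rho)$,

$$H(X|Z)\ge\sum_{a,b:\,\tau_{ab}>0}P(a)M\rho\tau_{ab}\log\frac{P(b)\,\omega}{P(a)M\rho\tau_{ab}}\ge(\tau-o(1))\,\rho\log\tfrac1\rho.$$

Fix $r'\in(r,\tau)$. For each small $\rho$ there is therefore a $\zeta>0$ such that

$$I(X;Z)\le R(r',\rho)-2\zeta\tag{14}$$

for all these distributions.

*A competitor exists.* Let $\mathcal C_n$ have constant composition $P$ and rate at least $R(r',\rho)$. Then $H(P)\ge R(r',\rho)$, so (14) applies. Say that a message is *alone* at $\mathbf z$ if no other message's codeword has the same joint type with $\mathbf z$. At most $(n+1)^{M|\mathcal Z|}$ messages are alone at any $\mathbf z$.

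By Chebyshev's inequality, with probability tending to one,

$$\widetilde W^n_{Z|X}(\mathbf Z|\mathbf X)\le e^{n(I(X;Z)+\zeta)}P_Z^n(\mathbf Z).$$

Summing this bound over $\mathbf z$ and over the messages alone at $\mathbf z$ gives

$$\Pr[\text{the sent message is alone}]\le o(1)+(n+1)^{M|\mathcal Z|}e^{-n\zeta}\to0.$$

*The competitor wins or ties with constant probability.* Condition on a sent message with codeword $\mathbf x$ that is not alone at $\mathbf Z=\mathbf z$. Fix another message whose codeword $\mathbf x'$ has the same joint type with $\mathbf z$. The two words agree wherever $z_i\in\mathcal X$. Among the positions with $z_i=(a,b)$, there are equally many changes $a\to b$ and $b\to a$. Each change of the second kind contributes exactly $-c(b,a)$. Hence

$$q(\mathbf x',\mathbf Y)-q(\mathbf x,\mathbf Y)=\sum_i\xi_i,\qquad\xi_i\triangleq q(b,Y_i)-q(a,Y_i)-c(b,a),$$

where the sum runs over all $(a,b)\in\mathcal N$ and all positions with $z_i=(a,b)$, $x_i=a$ and $x_i'=b$.

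The $\xi_i$ are conditionally independent. Each equals $g_j$ with probability $v_j/\tau_{ab}$, for $j\in\mathcal J_{ab}$, and equals $-1$ with probability $f_{ab}/\tau_{ab}$. By (11), $\mathbb E\xi_i\ge0$.

Let $S=\sum_i(\xi_i-\mathbb E\xi_i)$ and $\sigma^2=\mathbb ES^2$. If $\sigma=0$, then $\sum_i\xi_i\ge0$ surely. Otherwise $\sigma^2\ge\sigma_0^2$, the least positive variance among the finitely many possible laws of $\xi_i$. If $G$ bounds $|\xi_i-\mathbb E\xi_i|$, then $\mathbb ES^4\le3\sigma^4+G^2\sigma^2$. The Hölder and Cauchy–Schwarz inequalities give

$$\frac{\sigma^6}{\mathbb ES^4}\le(\mathbb E|S|)^2=4(\mathbb E|S|_+)^2\le4\sigma^2\Pr[S>0].$$

In both cases, $\Pr[\sum_i\xi_i\ge0]\ge(12+4G^2/\sigma_0^2)^{-1}$, with any $\sigma_0>0$ if all the laws are degenerate. On this event the decoder errs with probability at least $\frac12$. So there is a $\beta>0$ such that

$$P_e(\widetilde W,\mathcal C_n,q)\ge\beta-o(1).\tag{15}$$

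*Conclusion.* Take any code of rate at least $R(r,\rho)$, used on any channel. Keep the better half of its codewords, and then the most frequent composition. For large $n$ the resulting subcode has rate at least $R(r',\rho)$ and at most twice the error probability. Thus (15) gives $C_q(\widetilde W)\le R(r,\rho)$.

Under $\widetilde W$, Chebyshev's inequality shows that $\log\frac{\widetilde W^n(\mathbf Y|\mathbf X)}{W^n(\mathbf Y|\mathbf X)}\le nD(\widetilde W\|W|P)+n^{2/3}$ with probability tending to one. Combining this with (15),

$$P_e(W,\mathcal C_n,q)\ge(\beta-o(1))\exp\{-nD(\widetilde W\|W|P)-n^{2/3}\},$$

which proves (13). ∎

To prove (7), fix $\tau>r$ and a pair $(v,f)$ that is feasible at level $\tau$. Take $\rho=\varepsilon$. For each error $(a,y)$, set

$$\widetilde W(y|a)=M\varepsilon\sum_{j=(a,\cdot,y)}\max\{v_j,p_j\}.$$

On the other rare pairs, set $\widetilde W=W_\varepsilon$. On $\mathcal Y_a$, multiply $W_\varepsilon(\cdot|a)$ by the normalizing factor, which is $1+O(\varepsilon)$. For small $\varepsilon$, (12) holds and $\widetilde W\ll W_\varepsilon$.

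Write the divergence as a sum of terms $\widetilde W\log(\widetilde W/W_\varepsilon)-\widetilde W+W_\varepsilon$. The pairs that are not rare contribute $O(\varepsilon^2)$. The distributions $P$ in (13) tend to the uniform one, so the log-sum inequality gives

$$D(\widetilde W\|W_\varepsilon|P)\le\varepsilon\sum_jp_j\psi(v_j/p_j)+o(\varepsilon).$$

By Lemmas 4 and 5, the left side of (7) is at most $\overline e(\tau)$. Letting $\tau\downarrow r$ proves (7).

**Remark.** If $\tilde X-(X,Z)-Y$ is a Markov chain and $(X,\tilde X,Z)$ has the same law as $(\tilde X,X,Z)$, then $\mathbb E[q(\tilde X,Y)-q(X,Y)]$ is a nonnegative combination of the means $\mathbb E\xi_i$. Hence the genie belongs to $\mathcal W_q(P)$. By (14), it is admissible in (4) when $H(P)\ge R(r,\rho)$. For other $P$, the choice $Z=X$ gives the value zero. So (13) also holds with $E^q_{sp}$ in place of $E^q$.

### D. Equality of the Bounds

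Minimizing separately for each profile can only decrease (5). Therefore

$$\sum_{a,b}\Lambda_{\mu_{ab}}(\gamma)\le\Lambda_\mu(\gamma)\le\int\big(e^{\gamma(1+g)}-1\big)d\mu(g).\tag{16}$$

In case (a) the first inequality is an equality, because $\Lambda_{\alpha\nu}=\alpha\Lambda_\nu$ for $\alpha\ge0$.

Consider case (b). For $\gamma>0$ and $\nu=\mu_{ab}$, the integral in (5) is convex in $s$. Its derivative at $s=\gamma$ is $e^\gamma\int ge^{\gamma g}d\mu_{ab}(g)$. The last integral is nondecreasing in $\gamma$, so it is nonnegative for $\gamma\ge\gamma_0$. Thus $s=\gamma$ is optimal for every profile, and both inequalities in (16) are equalities for $\gamma\ge\gamma_0$. If $\gamma_0=0$, we are done.

Otherwise, the convex function $\sum_{a,b}\Lambda_{\mu_{ab}}$ has right derivative $r_0$ at $\gamma_0$. For $r\ge r_0$, the supremum defining $\overline e(r)$ may therefore be restricted to $\gamma\ge\gamma_0$. Together with (16), this gives

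$$\overline e(r)\le\sup_{\gamma\ge0}\Big[\gamma r-\int\big(e^{\gamma(1+g)}-1\big)d\mu(g)\Big]\le\underline e(r)\le\overline e(r).$$

This completes the proof of Theorem 1. ∎

## VI. Concluding Remarks

For the classes treated here, the whole first-order gap between the Csiszár–Körner exponent and the genie-aided converse is due to the codebook. The converse is attained by a layered code whose construction is purely combinatorial and works for every alphabet size.

Three questions remain open:

- When the profiles are dissimilar, $\underline e$ and $\overline e$ can differ, and we have not determined the exponent in general.
- Without nearest-neighbor errors, we have proved only the lower bound (6).
- At gaps $\varepsilon^\alpha$ with a fixed $\alpha<1$, protecting the set $F(\mathbf x)$ no longer has negligible cost, and our construction does not reach the converse.

Lemma 2 does not improve the Gilbert–Varshamov bound on the minimum distance, since it allows close neighbors inside $F(\mathbf x)$.

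## Appendix

### A. Proof of Theorem 2

Let $L=\log\frac1\varepsilon$ and $\ell=\log\frac\rho\varepsilon$. Then $\ell\to\infty$, $\ell=o(L)$, and $\log\frac1\rho=(1-o(1))L$.

*Lower bound.* Fix $0<\delta<\frac13$ and let $\eta=e^{-\sqrt{\ell L}}$. Apply Lemma 2 with $m=1$ and

$$w=\lfloor\eta n\rfloor,\quad d=\lceil MB\rho n\rceil,\quad k=\lceil\delta\rho n\rceil,\quad t_1=\lceil(1-2\delta)\rho n\rceil.$$

The limiting rate is at least $R(1-\delta,\rho)-O(\rho\sqrt{\ell L})$, which exceeds $R(1,\rho)$ for small $\varepsilon$.

Take $\lambda_1=1$ and $\kappa=\delta/(MB)$. By Lemma 3, a decoding error requires

$$N>\rho n,\qquad N_F>\kappa\rho n,\qquad\text{or}\qquad T_1>(1-3\delta)\rho n.$$

Apply (10) with $\gamma=\ell$, $\gamma=\sqrt{\ell L}$ and $\gamma=\ell/(1+g_{\max})$, respectively. In each case the sum of the expectations is $O(\rho)n$. For the third event, rare pairs of positive intensity contribute $O(\varepsilon e^\ell)=O(\rho)$ per position, and the other rare pairs contribute $\varepsilon^2e^{O(\ell)}=o(\rho)$.

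The three exponents are therefore at least

$$\rho(\ell-O(1)),\qquad\rho\big(\kappa\sqrt{\ell L}-O(1)\big),\qquad\rho\Big(\frac{(1-3\delta)\ell}{1+g_{\max}}-O(1)\Big).$$

Divide by $\rho\ell$, let $\varepsilon\to0$, and then let $\delta\to0$.

*Upper bound.* Fix $\tau>1$ and an index $j=(a,b,y)$ with $g_j=g_{\max}$. Put $v_j=\tau/(1+g_{\max})$ and $f_{ab}=v_jg_{\max}$, and set all other variables to zero. This choice is feasible at level $\tau$.

Obtain $\widetilde W$ from $W_\varepsilon$ by raising the probability of $y$ given $a$ to $M\rho v_j$ and renormalizing on $\mathcal Y_a$. For small $\varepsilon$, (12) holds and $\widetilde W\ll W_\varepsilon$. For the distributions in (13),

$$D(\widetilde W\|W_\varepsilon|P)=(1+o(1))\,v_j\rho\ell.$$

Apply Lemma 5 with $r=1$, and let $\tau\downarrow1$. ∎

### B. Proof of Corollary 1

For the right inequality, apply Proposition 2 to the partition into single letters, with any $r_a>h(\sum_b\mu_{ab})$. For a vulnerable $a$, take $s=\lambda\gamma$, where $\lambda$ attains $h$ and $\gamma$ is small. The corresponding supremum is positive. For every other $a$ it is infinite. Hence $R(\sum_ar_a,\varepsilon)$ is achievable for small $\varepsilon$.

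For the left inequality, maximize $\sum_jv_j+\sum_{a,b}f_{ab}$ subject to $0\le v_j\le p_j$, $f_{ab}\ge0$ and the first group of constraints in (11). By linear programming duality, the maximum is $\sum_{a,b}h(\mu_{ab})$.

Let $r>0$ be smaller than this maximum. Scale a maximizer by a factor slightly less than one, so that it remains feasible at a level above $r$. For small $\varepsilon$, the channel $\widetilde W=W_\varepsilon$ satisfies (12) with $\rho=\varepsilon$. Lemma 5 then gives $C_q(W_\varepsilon)\le R(r,\varepsilon)$.

Finally, proportional profiles share a minimizing $\lambda$. Profiles with $\int g\,d\mu_{ab}\ge0$ share the minimizer $\lambda=1$. In either case $h$ is additive over them. ∎

### C. Proof of Proposition 1

Let $R=R(r,\varepsilon)$. If $H(P)\le R$, then $\tilde X=X$ and $V_{Y|X}=W_\varepsilon$ give the value zero in (3). The remaining distributions $P$ tend to the uniform one as $\varepsilon\to0$.

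Fix $v\ge1$ with $\theta v>r$. For each ordered pair $a\ne b$, set

$$V\big(X=a,\,Y=(b,1),\,\tilde X=b\big)=\frac{v\varepsilon}{M(M-1)},\qquad V\big(X=a,\,Y=(a,0),\,\tilde X=b\big)=\frac{\theta v\varepsilon}{M(M-1)}.$$

Leave the probability of a correct impulse unchanged, with $\tilde X=X$. Assign the rest of $P(a)$ to $Y=(a,0)$, $\tilde X=a$.

By symmetry, $V_{\tilde X}=P$. The gains and losses cancel, so $\mathbb Eq(\tilde X,Y)=\mathbb Eq(X,Y)$. Also,

$$H(\tilde X|X,Y)\ge\theta v\varepsilon\log\tfrac1\varepsilon-O(\varepsilon),$$

so $I(X;\tilde X)\le I(\tilde X;X,Y)\le R$ for small $\varepsilon$. The objective in (3) then equals $D(V_{Y|X}\|W_\varepsilon|P)=\varepsilon\psi(v)+o(\varepsilon)$. Let $v\downarrow\max\{1,r/\theta\}$. ∎
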